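\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf Uniqueness and complexity limits for optimal metabolic pathway activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the optimal activation of an irreversible unbranched pathway with a limited total amount of enzyme. Oyarz\'un, Ingalls, Middleton and Kalamatianos showed that the enzymes act one at a time, in pathway order, for all increasing rate laws. They also stated that the optimum is unique, but did not determine its switching times. We find the exact condition on a rate law under which this description can be completed: its elasticity must be nonincreasing. For such laws the optimum is unique and solves a convex program. Every other law gives several time-optimal solutions when used at one step of a suitable Mass Action pathway, so the uniqueness statement fails in general. If that law is a rational function, computing the optimal weighted cost to high precision is NP-hard for pathways that combine it with Mass Action and Michaelis-Menten steps. All Hill laws satisfy the condition, and no sigmoidal Monod-Wyman-Changeux law with exclusive binding does. Unregulated pathways with rational laws still admit a fully polynomial approximation scheme. With up to two feedback inhibitors per enzyme the optimum remains sequential, but the minimal activation time for $n$ intermediates is NP-hard to approximate within a factor $2^{n^{1/3}}$.
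\end{abstract}

\section{Introduction}

A cell that starts up a metabolic pathway has to share a limited amount of protein among its enzymes. Expression data from amino acid biosynthesis show enzymes appearing in the order in which they act \cite{zaslaver}, and a similar pattern was obtained by optimizing simple models \cite{klipp}. Oyarz\'un, Ingalls, Middleton and Kalamatianos \cite{source,journal} gave a general explanation. For an irreversible unbranched pathway with increasing rate laws, a weighted sum of activation time and enzyme usage is minimized by giving the whole enzyme budget to each reaction in turn.

That result leaves the lengths of the phases to be found. Three statements in \cite{source} bear on them. Theorem 1 there asserts that the optimal solution is unique, although its proof addresses only the order of the phases. The subsequent discussion points out that computation becomes much easier once only the switching times are unknown. Finally, allosteric feedback inhibition is observed to preserve the form of the solution. One could therefore hope for a complete solution, unique and efficiently computable, in the same generality as the sequential pattern. Our aim is to determine how much of this is possible.

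Later work includes an analytical treatment of a related problem for short pathways \cite{bartl} and numerical global optimization of more detailed models \cite{hijas,tsiantis}; see the review \cite{ewald}. The closest structural result concerns steady states. Liebermeister and Noor \cite{ln} proved that the enzyme cost of a given flux is convex in the logarithms of the concentrations for a large family of rate laws. Some unbranched steady state problems have also been solved explicitly \cite{nl}. We know of no earlier uniqueness criterion or complexity lower bound for the activation problem of \cite{source}.

We obtain three results. (a) Uniqueness holds if all elasticities are nonincreasing, and every rate law without this property yields a counterexample. (b) For rational rate laws, with the cost weights as part of the input, the same property separates polynomial time from NP-hardness of high precision computation. Without regulation, a fully polynomial approximation scheme exists on both sides. (c) With up to two feedback inhibitors per enzyme, even approximation within a factor $2^{n^{1/3}}$ is NP-hard. In all of our examples the optimal controls have the sequential form found in \cite{source}.

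The positive results use logarithmic variables, as in geometric programming \cite{boyd} and in \cite{ln}, but we apply them to cumulative amounts of metabolite. For the negative results we surround the given enzyme by two Mass Action chains, which turn any increase of its elasticity into a cost with two minima. Encoding discrete choices by such minima is a familiar source of NP-hardness \cite{sahni}. The work here consists in producing many nearly independent choices inside a single pathway, from an arbitrary prescribed law.

\section{Preliminaries}

We collect the standard results used in the proofs.

\begin{enumerate}[(P1)]
\item Let $K$ be a convex body that contains a given ball of radius $1/R$ and lies within distance $R$ of the origin. Let $f$ be convex and $R$-Lipschitz on $K$. Suppose that, in time polynomial in $p$ and the input size, one can evaluate $f$ to $p$ binary places and decide membership in $K$ for points farther than $2^{-p}$ from its boundary. Then a point of $K$ where $f\leq\min_K f+2^{-p}$ can be found in time polynomial in $p$, $\log R$, the dimension and the input size. This follows by applying the ellipsoid method \cite[Section 4.3]{gls} to the epigraph.

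\item A nonempty subset of $\mathbb{R}$ defined by a first order formula in polynomial inequalities with algebraic coefficients contains an algebraic number. If the subset is finite, all its elements are algebraic \cite[Chapter 5]{bcr}.

\item Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^\nu\leq c|f|$ for some $c>0$ and $\nu\geq1$. This is \L ojasiewicz's inequality \cite[Corollary 2.6.7]{bcr}.

\item The problems 3-SAT and Exact Cover are NP-complete \cite{karp}. The latter asks whether a given family of subsets of a finite set has a subfamily that partitions the set.
\end{enumerate}

\section{Problem formulation}

\subsection{General setup}

The model is that of \cite{source}. A substrate at constant concentration feeds a chain of intermediates $x_1,\ldots,x_n$ governed by
\begin{align}
\dot x_i=v_{i-1}-v_i,\qquad x_i(0)=0,\qquad i=1,\ldots,n.\label{eq:ode}
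\end{align}
The enzyme concentrations $u_0,\ldots,u_n$ are piecewise continuous and satisfy $u_i\geq0$ and $\sum_i u_i\leq E_T$. Controls that agree almost everywhere are identified.

By a \emph{rate law} we mean a continuous function $w$ on $[0,\infty)$ with $w(0)=0$ and a continuous positive derivative on $(0,\infty)$.

\begin{assumption}\label{ass}
The rates are $v_0=w_0u_0$ and $v_i=w_i(x_i)u_i$ for $i\geq1$, where $w_0>0$ is a constant and $w_1,\ldots,w_n$ are rate laws.
\end{assumption}

The \emph{elasticity} of $w$ is $\eps(x)=xw'(x)/w(x)$. We call $w$ \emph{regular} if $\eps$ is nonincreasing on $(0,\infty)$, and \emph{irregular} otherwise. A \emph{copy} of $w$ is a law $a\,w(x/K)$ with $a,K>0$. Copies of regular laws are regular. Mass Action kinetics has $\eps=1$. The Hill law $x^h/(1+x^h)$, which is the Michaelis-Menten law when $h=1$, has $\eps=h/(1+x^h)$. All of these are regular.

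\subsection{Optimal control problem}

Write $\tau_i=1/w_i$, with $\tau_0$ constant. The states at which the available enzyme can sustain a prescribed flux $V>0$ form the set
\begin{align}
\mathcal S=\{X\in(0,\infty)^n:\Phi(X)\leq E_T/V\},\qquad
\Phi(X)=\tau_0+\sum_{i=1}^n\tau_i(X_i).\label{eq:S}
\end{align}
We call the points of $\mathcal S$ feasible, and consider only instances with $\mathcal S\neq\emptyset$.

\begin{problem}\label{prob}
Given weights $\alpha_0,\ldots,\alpha_n\geq0$, find a final time $t_f$ and a control with $x(t_f)\in\mathcal S$ that minimize
\[
\mathcal J=\int_0^{t_f}\left(1+\alpha^Tu(t)\right)dt .
\]
\end{problem}

The minimum is denoted by $J^*$. For $X\in(0,\infty)^n$ put $s_i=X_i+\cdots+X_n$ and $s_{n+1}=0$, and define
\begin{align}
D_0(X)&=\tau_0s_1,\qquad D_i(X)=\int_0^{s_{i+1}}\tau_i(X_i+\rho)\,d\rho\quad(1\leq i<n),\label{eq:D}\\
J(X)&=\sum_{i=0}^{n-1}\gamma_iD_i(X),\qquad \gamma_i=\frac1{E_T}+\alpha_i .\label{eq:J}
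\end{align}
The \emph{sequential control} for $X$ gives the whole budget to $u_0,u_1,\ldots,u_{n-1}$ in turn, for times $D_0(X)/E_T,\ldots,D_{n-1}(X)/E_T$. We use the sequential activation theorem of \cite{source,journal} in the following form.

\begin{fact}\label{fact:seq}
The function $J$ attains its minimum on $\mathcal S$, and this minimum is $J^*$. The solutions of Problem \ref{prob} are exactly the sequential controls of the minimizers. Different minimizers give different solutions.
\end{fact}

Appendix \ref{app:seq} gives a short direct proof, which will also serve for pathways with feedback.

\section{Properties of the optimal switching times}

Our first result identifies the rate laws that guarantee uniqueness.

\begin{theorem}\label{thm:unique}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item If $w_1,\ldots,w_n$ are regular, then Problem \ref{prob} has exactly one solution. In the variables $\log s_1,\ldots,\log s_n$, the set $\mathcal S$ is convex and $J$ is strictly convex.
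\item Let $\varphi$ be any irregular rate law. There is an instance of Problem \ref{prob} with $\alpha=0$ that has at least two solutions, and in which one reaction follows a copy of $\varphi$ and all others have Mass Action kinetics. One may take $n=2k$ for any integer $k\geq2$ such that
\begin{align}
z\longmapsto\frac{\eps(z)}{(z\varphi(z))^{1/k}}\quad\text{fails to be nonincreasing,}\label{eq:crit}
\end{align}
where $\eps$ is the elasticity of $\varphi$. All sufficiently large $k$ satisfy \eqref{eq:crit}.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:unique} for the proof.

Part (a) proves the uniqueness statement of \cite{source} for the three kinetics named there. Part (b) shows that the statement fails under the assumptions of that paper, and that no further rate law can be added to the class in (a). The two solutions in (b) use the enzymes in the same order and finish at the same time. They differ in their switching times and in the steady state they reach.

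The choice of variables in (a) matters. For $w_i(x)=x^2/(1+x^2)$ we have $D_i=s_{i+1}+1/X_i-1/s_i$, which is not convex in the variables $\log X_j$ used for steady states in \cite{ln}.

We turn to computation. A rate law is \emph{rational} if it is a quotient of polynomials with rational coefficients. An instance is rational if its laws are rational and given by their full coefficient lists, and if $w_0,\alpha,E_T,V$ are rational. Numbers are written in binary. To \emph{solve an instance to accuracy $\eta$} is to output a rational $X\in\mathcal S$ with $J(X)\leq(1+\eta)J^*$. The switching times then follow from \eqref{eq:D}.

\begin{theorem}\label{thm:complex}
Consider rational instances that satisfy Assumption \ref{ass}.
\begin{enumerate}[(a)]
\item If all rate laws are regular, the instance can be solved to accuracy $2^{-p}$ in time polynomial in its size and $p$.
\item Fix any irregular rational law $\varphi$. Consider pathways made of Mass Action steps, Michaelis-Menten steps and copies of $\varphi$, with $\alpha$ part of the input. Given such an instance and $p$ in unary, it is NP-hard to compute a number in $[J^*,(1+2^{-p})J^*]$.
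\item Every instance can be solved to accuracy $\eta$ in time polynomial in its size and $1/\eta$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:complex}.

The cost of a sequential control is a known linear function of its switching times, so (b) also makes it NP-hard to compute optimal switching times to high precision. Unless $\mathrm P=\mathrm{NP}$, a rational law can be added to Mass Action and Michaelis-Menten kinetics without losing the conclusion of (a) exactly when it can be added without losing uniqueness. By (c), the lower bound cannot be extended to a fixed accuracy.

\section{About allosteric pathways}

The allosteric law used in \cite{source} is the Monod-Wyman-Changeux (MWC) law with exclusive binding \cite{mwc}. For an enzyme with $m$ subunits and no inhibitor it is a copy of
\begin{align}
\varphi(z)=\frac{z(1+z)^{m-1}}{(1+z)^m+L},\qquad L\geq0,\label{eq:mwc}
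\end{align}
whose elasticity is
\begin{align}
\eps(z)=1-\frac z{1+z}\left[\frac{m(1+z)^m}{(1+z)^m+L}-(m-1)\right].\label{eq:mwcel}
\end{align}
The bracket is nondecreasing, and it is nonnegative at $z=0$ exactly when $(m-1)L\leq1$. In that case $\eps$ is nonincreasing and at most $1$, so $\varphi'=\eps\varphi/z$ is nonincreasing. Otherwise $\eps(z)>1=\eps(0^+)$ for small $z>0$, and $\varphi(z)/z$ initially increases. Thus
\[
\varphi\text{ is irregular}\iff(m-1)L>1\iff\varphi\text{ is not concave}.
\]
Every sigmoidal law \eqref{eq:mwc} therefore falls under Theorem \ref{thm:unique}(b), and under Theorem \ref{thm:complex}(b) if $L$ is rational. Hill laws, which are often fitted to the same data, are regular however steep they are.

For example, take $m=4$ and $L=1000$. At $z=1/3$, formula \eqref{eq:mwcel} gives $\eps<1.75$ and $z\eps'>0.55$. Hence $9z\eps'>\eps(1+\eps)$, which says that the function in \eqref{eq:crit} is increasing there for $k=9$. A pathway with 18 intermediates and one such enzyme can thus have two fastest activations.

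We now allow feedback. Reaction $i\geq1$ may be inhibited by the metabolites in a set $\mathcal I_i\subseteq\{i+2,\ldots,n\}$, which bind at independent sites:
\begin{align}
w_i(x)=\frac{k_{\rm cat}\,z(1+z)^{m-1}}{(1+z)^m+L\prod_{j\in\mathcal I_i}(1+x_j/K_j)^m},\qquad z=\frac{x_i}{K_s}.\label{eq:fb}
\end{align}
The parameters may depend on $i$. With one inhibitor this is the formula used in \cite[Section 5]{source}. The function $\Phi$ in \eqref{eq:S} is now evaluated with the inhibited rates $w_i(X)$.

\begin{theorem}\label{thm:fb}
For pathways with the laws \eqref{eq:fb}, Fact \ref{fact:seq} remains true when the $D_i$ are computed from the uninhibited laws. In particular, every optimal control is sequential. Nevertheless, it is NP-hard to approximate $J^*$ within a factor $2^{n^{1/3}}$. This holds for instances with $\mathcal S\neq\emptyset$, rational parameters, $\alpha=0$, $m\in\{1,2\}$ and at most two inhibitors per enzyme.
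\end{theorem}

Appendix \ref{app:fb} contains the proof.

If the inhibitors are deleted from these instances, Theorem \ref{thm:complex}(c) applies. So feedback can leave the form of the solution intact and still change the difficulty of finding it completely. The inhibitors of an enzyme are absent during its own phase, but they determine how much of its substrate must be accumulated to sustain the final flux.

\section{Concluding remarks}

Increasing rate laws are enough to fix the order of optimal activation. A general guarantee of unique switching times requires nonincreasing elasticities, and for rational laws so does efficient high precision computation, unless $\mathrm P=\mathrm{NP}$. Our examples use widely separated parameter values. They limit what can be deduced from the model, and we do not claim that they describe particular organisms. Two cases are not settled here: Theorem \ref{thm:complex}(b) with $\alpha=0$, and the approximability of pathways with only one inhibitor per enzyme.

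\appendix

\section{Proof of Fact \ref{fact:seq}}\label{app:seq}

Under the sequential control for $X$, phase $0$ raises $x_1$ to $s_1$, and phase $i$ lowers $x_i$ from $s_i$ to $X_i$ while raising $x_{i+1}$ to $s_{i+1}$. This control therefore reaches $X$ at cost $J(X)$. In particular, it determines $X$.

Take any control that reaches $X\in\mathcal S$, and put $\rho_i(t)=\int_t^{t_f}v_i$. Integrating \eqref{eq:ode} gives
\[
x_i(t)=X_i+\rho_i(t)-\rho_{i-1}(t),\qquad \rho_i(0)=s_{i+1}+\rho_n(0).
\]
Thus $x_i\leq X_i+\rho_i$, and so
\begin{align}
u_i\geq v_i\,\tau_i(X_i+\rho_i),\qquad 1\leq i<n.\label{eq:pointwise}
\end{align}
Also $u_0=v_0\tau_0$. Since $\dot\rho_i=-v_i$, integration yields $\int_0^{t_f}u_i\geq D_i(X)$ for $0\leq i<n$. The budget constraint gives $t_f\geq E_T^{-1}\sum_i\int u_i$, and hence
\[
\mathcal J\geq\sum_{i=0}^n\gamma_i\int_0^{t_f}u_i\,dt\geq J(X).
\]

Suppose equality holds. Then, almost everywhere, $\sum_iu_i=E_T$, $u_n=0$, and \eqref{eq:pointwise} is an equality. As $w_i$ is strictly increasing, the last condition implies $u_i\rho_{i-1}=0$. For $0\leq i<n$ let $t_i$ be the first zero of $\rho_i$, and put $t_{-1}=0$. Then $u_i=0$ before $t_{i-1}$, so $t_i>t_{i-1}$. After $t_i$ we have $v_i=0$ and, if $i\geq1$, $x_i=X_i>0$; hence $u_i=0$ there too. It follows that $u_i=E_T$ on $[t_{i-1},t_i)$, that $t_{n-1}=t_f$, and that $E_T(t_i-t_{i-1})=D_i(X)$. The control is the sequential one.

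Finally, $\tau_i(X_i)\leq E_T/V$ keeps each coordinate of a feasible point away from zero, and $J\geq\gamma_0\tau_0s_1$. The sublevel sets of $J$ in $\mathcal S$ are therefore compact, and the minimum is attained. \qed

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

\subsection*{Part (a)}

The variables $\xi_i=\log s_i$ range over the convex set $\xi_1>\cdots>\xi_n$. The function $y\mapsto\log\tau_i(e^y)$ has derivative $-\eps_i(e^y)$, where $\eps_i$ is the elasticity of $w_i$. It is thus convex and strictly decreasing. For $i<n$ and $0<\theta\leq1$, the function
\[
\log(s_i-\theta s_{i+1})=\xi_i+\log\left(1-\theta e^{\xi_{i+1}-\xi_i}\right)
\]
is concave in $\xi$, and strictly concave on any segment along which $\xi_{i+1}-\xi_i$ varies. By composition, $\log\tau_i(s_i-\theta s_{i+1})$ is convex, and strictly convex on those segments.

Taking $\theta=1$ shows that $\tau_i(X_i)$ is convex in $\xi$. So is $\tau_n(X_n)=\tau_n(e^{\xi_n})$. Hence $\Phi$ and $\mathcal S$ are convex. The substitution $\rho=(1-\theta)s_{i+1}$ in \eqref{eq:D} gives
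\[
D_i=\int_0^1\exp\left(\xi_{i+1}+\log\tau_i(s_i-\theta s_{i+1})\right)d\theta .
\]
So $D_i$ is convex, and strictly convex on segments along which $\xi_{i+1}-\xi_i$ varies. If none of these differences varies along a nontrivial segment, then $\xi_1$ varies and $D_0=\tau_0e^{\xi_1}$ is strictly convex on it. All $\gamma_i$ are positive, so $J$ is strictly convex. Fact \ref{fact:seq} gives the conclusion. \qed

\subsection*{A cost with two minima}

Let $\varphi$ be irregular, so that $\eps(z)<\eps(z')$ for some $z<z'$. The function in \eqref{eq:crit} tends pointwise to $\eps$ as $k\to\infty$. Hence \eqref{eq:crit} holds for all large $k$. Fix any $k\geq2$ for which it holds, and put $d=2k-1$. Let $\chi_k=\varphi$ and $\chi_j(z)=z$ for $j\neq k$. For $z\in(0,\infty)^d$ and $\mu>0$ define
\[
f(z)=z_1+\sum_{j=1}^{d-1}\frac{z_{j+1}}{\chi_j(z_j)},\qquad F_\mu(z)=f(z)+\frac\mu{z_d}.
\]
On $\{F_\mu\leq C\}$ we have $z_1\leq C$, $z_{j+1}\leq C\chi_j(z_j)$ and $z_d\geq\mu/C$. Forward induction bounds the coordinates above, and backward induction bounds them away from zero. The sublevel sets are therefore compact.

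The first $k$ terms of $F_\mu$ have product $z_k$, and the last $k$ have product $\mu/\varphi(z_k)$. The arithmetic-geometric mean inequality gives
\begin{align}
\min_{z:\,z_k=r^k}F_\mu(z)=k\left(r+\theta\psi(r)\right),\qquad\theta=\mu^{1/k},\quad\psi(r)=\varphi(r^k)^{-1/k}.\label{eq:amgm}
\end{align}
This minimum is attained at exactly one point, where the terms in each group are equal. At that point $\mu/z_d=\theta\psi(r)$.

\begin{fact}\label{fact:well}
There are numbers $z_*>0$ and $0<\mu_-<\mu_+$ with the following properties.
\begin{enumerate}[(i)]
\item For no $\mu>0$ does a minimizer of $F_\mu$ have $z_k=z_*$.
\item All minimizers of $F_{\mu_-}$ have $z_k<z_*$, and all minimizers of $F_{\mu_+}$ have $z_k>z_*$.
\item For some $\mu$, the function $F_\mu$ has two minimizers with different values of $z_d$.
\end{enumerate}
\end{fact}

\subsubsection*{Proof:}
The function $\psi$ is strictly decreasing, and $-\psi'(r)$ is the function in \eqref{eq:crit} evaluated at $z=r^k$. So $\psi$ is not convex, and at some $r_*$ it lies strictly above one of its chords. The same is true of $r+\theta\psi(r)$ for every $\theta>0$. This gives (i) with $z_*=r_*^k$.

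For small $\theta$ we have $r_*/2+\theta\psi(r_*/2)<r_*$, which excludes minimizers $r\geq r_*$. For large $\theta$ we have $2r_*+\theta\psi(2r_*)<\theta\psi(r_*)$, which excludes minimizers $r\leq r_*$. This gives (ii).

Consider the set of $\mu\in[\mu_-,\mu_+]$ that admit a minimizer with $z_k\leq z_*$, and the set of those that admit one with $z_k\geq z_*$. Both are nonempty, both are closed by compactness, and together they cover the interval. So they intersect. At a common point, (i) gives two minimizers with different $r$, and $\mu/z_d=\theta\psi(r)$ gives (iii). \qed

To realize $F_\mu$ in a pathway we separate the concentration scales. For $0<\delta\leq1/2$ put
\[
X_i=\delta^iz_i,\qquad\sigma_i=\delta^{-i}s_i=z_i+\delta\sigma_{i+1}.
\]
For a rate law $\chi$ we write
\begin{align}
I_i(\chi)=\int_0^{\sigma_{i+1}}\frac{dy}{\chi(z_i+\delta y)},\qquad\text{so that}\qquad
\frac{\sigma_{i+1}}{\chi(\sigma_i)}\leq I_i(\chi)\leq\frac{\sigma_{i+1}}{\chi(z_i)}.\label{eq:I}
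\end{align}

\subsection*{Part (b)}

Take $n=d+1=2k$, $E_T=1$, $\alpha=0$ and, for $\mu\in[\mu_-,\mu_+]$,
\[
w_0=\delta,\qquad w_i(x)=\delta^{i+1}\chi_i(x/\delta^i),\qquad\frac1V=\frac1\delta+\frac1{\mu\delta^{n+1}}.
\]
Reaction $k$ follows a copy of $\varphi$, and the others have Mass Action kinetics. By \eqref{eq:S}--\eqref{eq:J}, the problem is to minimize
\begin{align}
J=\sigma_1+\sum_{i=1}^dI_i(\chi_i)\qquad\text{subject to}\qquad\frac1{z_n}+\sum_{i=1}^d\frac{\delta^{n-i}}{\chi_i(z_i)}\leq\frac1\mu.\label{eq:scaled}
\end{align}
For small $\delta$, the point $(1,\ldots,1,2\mu_+)$ is feasible for all these $\mu$.

We first show the following. If $\delta_\nu\to0$, $\mu_\nu\to\mu$, and $z^\nu$ is optimal for $(\delta_\nu,\mu_\nu)$, then a subsequence of $(z_1^\nu,\ldots,z_d^\nu)$ converges to a minimizer of $F_\mu$.

Let $\hat z$ minimize $F_\mu$ and let $\mu'>\mu$. The point $(\hat z,\mu')$ is feasible for large $\nu$, and its cost tends to $F_{\mu'}(\hat z)$. Letting $\mu'\downarrow\mu$, we see that the optimal costs have upper limit at most $\min F_\mu$. In particular they are bounded by some $C$. By \eqref{eq:I} and \eqref{eq:scaled}, the points $z^\nu$ satisfy
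\[
\sigma_1\leq C,\qquad\sigma_{i+1}\leq C\chi_i(\sigma_i),\qquad\sigma_n\geq\mu_-.
\]
So all $\sigma_i$ are bounded above and away from zero, and $z_i^\nu-\sigma_i\to0$. A subsequence of $z^\nu$ converges to some $z\in(0,\infty)^n$ with $z_n\geq\mu$. By \eqref{eq:I}, its costs converge to $F_{z_n}(z_1,\ldots,z_d)$. Hence
\[
F_\mu(z_1,\ldots,z_d)\leq F_{z_n}(z_1,\ldots,z_d)\leq\min F_\mu,
\]
as required.

Now suppose that for arbitrarily small $\delta$ problem \eqref{eq:scaled} has a unique minimizer $z(\delta,\mu)$ for every $\mu\in[\mu_-,\mu_+]$. For such a $\delta$, this minimizer is continuous in $\mu$. Indeed, for each $\eta>0$ the point $(1+\eta)z(\delta,\mu)$ satisfies the constraint strictly, so it stays feasible at nearby parameters. The optimal cost is thus upper semicontinuous. The minimizers at nearby parameters lie in a compact set, as in Appendix \ref{app:seq}. Each of their limit points is feasible and optimal at $\mu$, and so equals $z(\delta,\mu)$.

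By the convergence statement and Fact \ref{fact:well}(ii), for small $\delta$ we have
\[
z_k(\delta,\mu_-)<z_*<z_k(\delta,\mu_+).
\]
Hence $z_k(\delta,\mu_\delta)=z_*$ for some $\mu_\delta$. Let $\delta\to0$ along a subsequence on which $\mu_\delta$ converges. We obtain a minimizer of some $F_\mu$ with $z_k=z_*$, contrary to Fact \ref{fact:well}(i).

So for every sufficiently small $\delta$ some $\mu$ gives two minimizers. By Fact \ref{fact:seq}, they yield two solutions of Problem \ref{prob}. \qed

\section{Proof of Theorem \ref{thm:complex}}\label{app:complex}

\subsection*{Parts (a) and (c)}

Here $\poly$ denotes a polynomial in the size of the instance. Since $\mathcal S\neq\emptyset$, the rational number
\[
\Delta=E_T/V-\tau_0-\sum_{i=1}^n\tau_i(\infty)
\]
is positive. Apply Cauchy's bounds on polynomial roots to the equations $\tau_i(x)=E_T/V$ and $\tau_i(x)=\tau_i(\infty)+\Delta/(2n)$. The first gives a lower bound $2^{-\poly}$ on all coordinates of feasible points. The second gives a point $X^0$, with coordinates at most $2^{\poly}$, such that $\Phi(X^0)\leq E_T/V-\Delta/2$. On $\mathcal S$ we also have
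\begin{align}
\gamma_0\tau_0s_1\leq J(X)\leq s_1\,\frac{E_T}V\max_i\gamma_i.\label{eq:sandwich}
\end{align}
We can therefore compute $R=2^{\poly}$ such that feasible points have all $X_i\geq1/R$, the point $X^0$ and all minimizers have $s_1\leq R$, and $1/R\leq J^*\leq R$.

For (a), use the variables $\xi_i=\log s_i$ and the set $K=\{\Phi\leq E_T/V,\ s_1\leq3R\}$. By Theorem \ref{thm:unique}(a), $K$ and $J$ are convex. A nonincreasing elasticity is bounded by its limit at zero, which is at most the degree of the numerator of the law. Hence $\Phi$ and $J$ have gradients bounded by $2^{\poly}$ on the region where all $X_i\geq1/(2R)$ and $s_1\leq4R$. In particular, $K$ contains a ball of radius $2^{-\poly}$ about the point representing $X^0$.

On that region $\Phi$ and $J$ can be evaluated to $p$ places in polynomial time, using partial fractions for the integrals \eqref{eq:D}. By convexity and the slack at $X^0$, polynomially many additional places suffice for the membership test in (P1). We apply (P1) and round the coordinates of the resulting $X$ upwards, which preserves feasibility. This proves (a).

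For (c) we use rounding and dynamic programming, as for the knapsack problem \cite{ik}. We may assume that $1/\eta$ is a positive integer. Put $q=1+\eta/n$, so that $q^n\leq1+2\eta$. Let $X^*$ be optimal. Set $s'_{n+1}=0$ and, for $i=n,\ldots,1$, let $s_i'$ be the least integer power of $q$ with $s_i'\geq s'_{i+1}+X_i^*$. The resulting point satisfies $X'\geq X^*$, so it is feasible. By induction $s_i'\leq q^{n-i+1}s_i^*$. As $\tau_i$ is nonincreasing, \eqref{eq:D} gives $J(X')\leq q^nJ^*$. All $s_i'$ belong to the grid of powers of $q$ in $[1/R,3R]$, whose size is polynomial in the input size and $1/\eta$.

Try each power of two $\hat J$ in $[1/R,2R]$. Put $h=\eta\hat J/n$, and replace each term $\gamma_iD_i$ by a multiple of $h$ that is at least as large and exceeds it by at most $2h$. The term $D_0$ depends only on $s_1$, while $D_i$ and $\tau_i(X_i)$ depend only on $(s_i,s_{i+1})$. Working from $i=n$ down to $1$, we can therefore tabulate the least value of $\sum_{j\geq i}\tau_j(X_j)$ for each grid value of $s_i$ and each accumulated rounded cost up to $7\hat J$. There are at most $7n/\eta+1$ such costs, and the entries are computed exactly in rational arithmetic.

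Add the rounded cost of phase $0$, and output a feasible point of least rounded cost over all trials. When $J^*\leq\hat J\leq2J^*$, the rounded cost of $X'$ is at most $(1+6\eta)J^*$. The output is at least as good. Replacing $\eta$ by $\eta/6$ proves (c). \qed

\subsection*{Part (b)}

We keep the notation of Appendix \ref{app:unique}. All constants, including those in $O(\cdot)$, depend only on $\varphi$.

\paragraph{One module.}
By Fact \ref{fact:well}(iii) and (P2), there is an algebraic $\mu>0$ for which $F_\mu$ has minimizers with different $z_d$. Fix it, and put $F^*=\min F_\mu$. The right side of \eqref{eq:amgm} is real analytic in $r$ and tends to infinity at both ends of $(0,\infty)$. So there are finitely many minimizers. Let $\mathcal B$ be the set of values of $1/z_d$ at these points, and let $b'<b''$ be its two smallest elements. By (P2), $F^*$ and the elements of $\mathcal B$ are algebraic. By (P3), there is $\nu\geq1$ with
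\begin{align}
\operatorname{dist}(1/z_d,\mathcal B)=O\left((F_\mu(z)-F^*)^{1/\nu}\right)\quad\text{whenever }F_\mu(z)\leq F^*+1.\label{eq:loj}
\end{align}
The finite set $\mathcal Y=\{(b-b')/(b''-b'):b\in\mathcal B\}$ contains $0$ and $1$. Choose $\kappa\in(0,1]$ so that its other elements are at least $1+\kappa$, and put $\bar y=\max\mathcal Y$.

\paragraph{Encoding Exact Cover.}
Let $C_1,\ldots,C_N$ be nonempty sets with union $\{0,\ldots,M-1\}$, where $N\geq2$. Put $Q=1+N\lceil2\bar y/\kappa\rceil$ and
\[
A_g=\sum_{e\in C_g}Q^e,\qquad A_*=\sum_{e=0}^{M-1}Q^e,\qquad A=\sum_{g=1}^NA_g.
\]
Then $A\geq\max(N,A_*)$. We claim that for $y_1,\ldots,y_N\in\mathcal Y$,
\begin{align}
\Big|\sum_gA_gy_g-A_*\Big|<\kappa/2\quad\Longrightarrow\quad\text{an exact cover exists.}\label{eq:cover}
\end{align}
The expression inside the absolute value is $\sum_ec_eQ^e$, where $c_e=\sum_{g:\,e\in C_g}y_g-1$. Each $c_e$ is zero or satisfies $\kappa\leq|c_e|\leq N\bar y$. If $e$ is the largest index with $c_e\neq0$, the absolute value is at least $\kappa Q^e-N\bar yQ^e/(Q-1)\geq\kappa/2$. So the hypothesis forces all $c_e=0$. Each element then lies in exactly one set with $y_g=1$, which proves \eqref{eq:cover}.

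\paragraph{Independent modules.}
For $z=(z^1,\ldots,z^N)$ with $z^g\in(0,\infty)^d$, define
\[
J_0(z)=\sum_gA_gf(z^g),\qquad\Phi_0(z)=\sum_gA_g/z_d^g .
\]
Put $B=b'A+(b''-b')A_*$ and $T=F^*A-\mu B$. Then
\begin{align}
(J_0-T)+\mu(\Phi_0-B)=\sum_gA_g\left(F_\mu(z^g)-F^*\right)\geq0.\label{eq:identity}
\end{align}
If an exact cover exists, choose each $z^g$ to minimize $F_\mu$, with $1/z_d^g=b''$ for the sets in the cover and $1/z_d^g=b'$ for the others. We call this point the \emph{witness}. It satisfies $\Phi_0=B$ and $J_0=T$.

Conversely, suppose that
\begin{align}
J_0(z)\leq T+4\eta,\qquad\Phi_0(z)\leq B+2\eta.\label{eq:near}
\end{align}
By \eqref{eq:identity}, $|\Phi_0-B|=O(\eta)$ and $F_\mu(z^g)-F^*=O(\eta)$ for every $g$. For small $\eta$, \eqref{eq:loj} gives $b_g\in\mathcal B$ with $|\sum_gA_gb_g-B|=O(A\eta^{1/\nu})$. Fix $\eta=A^{-c_0}$ with a sufficiently large integer constant $c_0$. Dividing by $b''-b'$ and using \eqref{eq:cover}, we conclude that \eqref{eq:near} implies the existence of an exact cover.

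\paragraph{The pathway.}
Take $n=Nd$ and $E_T=1$. For $i=(g-1)d+j$ with $1\leq j\leq d$, identify $z_i$ with $z_j^g$, and again put $X_i=\delta^iz_i$. Set $w_0=\delta$, $\gamma_0=A_1$, and
\[
\begin{array}{lll}
w_i(x)=\delta^{-1}\chi_j(x/\delta^i),&\quad\gamma_i=A_g\delta^{-i-2},&\quad\text{if }j<d,\\[6pt]
w_i(x)=\dfrac{\delta x}{x+A_g\delta^{i+1}},&\quad\gamma_i=A_{g+1}\delta^{-i},&\quad\text{if }j=d,
\end{array}
\]
where $A_{N+1}=1$. The weights $\alpha_i=\gamma_i-1$ are nonnegative. The Michaelis-Menten step that ends a module will be nearly saturated, so it acts as a constant source for the next module.

Substitution in \eqref{eq:D} gives $\gamma_0D_0=A_1\sigma_1$ and, for $1\leq i<n$,
\begin{align}
\gamma_iD_i=\begin{cases}A_gI_i(\chi_j),&j<d,\\ A_{g+1}\left(\sigma_{i+1}+\delta A_gI_i(\chi_d)\right),&j=d.\end{cases}\label{eq:terms}
\end{align}
Also $\Phi=(N+1)/\delta+\Phi_\delta$, where
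\[
\Phi_\delta(z)=\Phi_0(z)+\delta\sum_g\sum_{j<d}\frac1{\chi_j(z_j^g)}.
\]
Compute rational numbers $B'\in[B+\eta,B+2\eta]$ and $T'\in[T+\eta,T+2\eta]$, and set $1/V=(N+1)/\delta+B'$. Feasibility now means $\Phi_\delta\leq B'$. For $\delta$ below a constant there are feasible points: take all $z_d^g$ large and the other coordinates equal to $1$.

\paragraph{The error.}
Consider a feasible point with $J\leq T'+\eta$. Both $T'+\eta$ and $B'$ are at most some $C=O(A)$. By \eqref{eq:I} and \eqref{eq:terms}, in each module the first $\sigma_i$ is at most $C$, and consecutive ones satisfy $\sigma_{i+1}\leq C\chi_j(\sigma_i)$. By feasibility, the last is at least $1/C$.

Since $\varphi$ is rational and vanishes at zero, $\chi_j(z)\leq c(z+z^c)$ for a constant $c\geq1$. A module has constant length, so forward and backward induction inside it give
\[
A^{-c_1}\leq\sigma_i\leq A^{c_1}\qquad\text{for all }i\leq n,
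\]
with a constant $c_1$ independent of $\delta$. After enlarging $c_1$, these bounds also hold at the witness, whose coordinates belong to a fixed finite set.

If $\delta\leq A^{-2c_1}/2$, then $z_i\in[A^{-c_1}/2,A^{c_1}]$ and $0\leq\sigma_i-z_i\leq\delta A^{c_1}$. On this interval the rational functions $1/\chi_j$ and their derivatives are bounded by a fixed power of $A$. Hence \eqref{eq:I} and \eqref{eq:terms} give, at both kinds of point,
\[
|J-J_0|+|\Phi_\delta-\Phi_0|\leq\delta A^{c_2}
\]
for a constant $c_2$. Choose $\delta=A^{-c_3}$, with an integer constant $c_3$ so large that the preceding conditions on $\delta$ hold and this error is at most $\eta$.

If an exact cover exists, the witness is feasible and $J^*\leq T'$. If $J^*\leq T'+\eta$, an optimal point satisfies \eqref{eq:near}, so an exact cover exists. A relative accuracy $2^{-p}$ with $p=O(\log A)$ distinguishes $J^*\leq T'$ from $J^*>T'+\eta$.

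All parameters have $O(n\log A)$ bits, and $\log A=O(M\log N)$. They are computable in polynomial time, since only fixed algebraic numbers have to be approximated. The result follows from (P4). \qed

\section{Proof of Theorem \ref{thm:fb}}\label{app:fb}

Inhibition only lowers the rates, so \eqref{eq:pointwise} holds with the uninhibited $\tau_i$, and equality there still implies $u_i\rho_{i-1}=0$. During phase $i$ of a sequential control, $x_j=0$ for all $j\geq i+2$, so reaction $i$ is uninhibited. The proof in Appendix \ref{app:seq} therefore applies. The bounds \eqref{eq:sandwich} also remain valid.

\paragraph{The pathway.}
Take a 3-SAT formula with $N$ variables and $M$ clauses, each with three distinct literals. Put
\[
G=3N+2M,\quad\Lambda=G^5,\quad\Omega=2^\Lambda,\quad\lambda=\ln\Omega,\quad\ell=\Lambda^2,\quad n=2(2N\ell+G).
\]
We may assume that $G$ is large. Let $E_T=1$, $\alpha=0$ and $w_0=1$, and give every reaction $i\geq1$ the constant $k_{\rm cat}=n\Omega^2$. Formula \eqref{eq:fb} becomes
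\begin{align}
\tau_i=\frac{1+K_s/X_i}{n\Omega^2}+\beta_i,\qquad
\beta_i=\frac L{n\Omega^2}\cdot\frac{\prod_{j\in\mathcal I_i}(1+X_j/K_j)^m}{z(1+z)^{m-1}},\quad z=\frac{X_i}{K_s}.\label{eq:beta}
\end{align}
The following table lists $2N\ell+G$ intermediates, each with the term $\beta$ of the reaction that consumes it. We write $P_a=Z_{a,\ell}$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{for each}&\text{intermediate}&\beta\\\hline
\text{literal }a&Z_{a,1}&1/Z_{a,1}\\
&Z_{a,j},\ 2\leq j\leq\ell&(Z_{a,j-1}+1/n)/Z_{a,j}\\
&Y_a&(1+P_a)^2/\left(Y_a(1+Y_a/\Omega^2)\right)\\\hline
\text{variable, with literals }a,\bar a&O&\Omega(1+Y_a)(1+Y_{\bar a})/O\\\hline
\text{clause }\{a,b,c\}&W&(1+P_a)(1+P_b)/W\\
&O'&(1+W)(1+P_c)/O'
\end{array}
\]
Each entry has the form \eqref{eq:beta} for a suitable rational $L$. The third row has $m=2$ and $K_s=\Omega^2$, and the other rows have $m=1$ and $K_s=1$. The inhibition constant is $1/n$ in the second row and $1$ elsewhere. We call the $G$ terms in the last four rows the \emph{gates}.

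The inhibition relation is acyclic. Place these intermediates at the even positions, with each inhibitor downstream of every reaction it inhibits. At the odd positions put spacers, consumed by reactions with $m=1$, $K_s=1$ and $L=0$. Then $\mathcal I_i\subseteq\{i+2,\ldots,n\}$ and $|\mathcal I_i|\leq2$.

Set $V=1/B$, where $B$ is an integer with
\[
2N(\ell-\lambda)+6G\leq B\leq2N(\ell-\lambda)+7G.
\]
The instance is computable in polynomial time. Choosing $X_n,X_{n-1},\ldots,X_1$ large enough in turn makes $\Phi\leq3\leq B$, so $\mathcal S\neq\emptyset$. By \eqref{eq:sandwich}, $s_1\leq J\leq Bs_1$ on $\mathcal S$.

\paragraph{Satisfiable formulas.}
Fix a satisfying assignment. Put $(P_a,Y_a)=(1,1)$ for true literals and $(P_a,Y_a)=(\Omega^2,\Omega^3)$ for false ones. Put $Z_{a,j}=P_a^{j/\ell}$, $W=P_aP_b$ and $O=O'=\Omega^4$, and set the spacers to $1$. All concentrations lie in $[1,\Omega^4]$.

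Each gate is at most $4$; for the last row this uses $P_aP_bP_c\leq\Omega^4$. The first terms in \eqref{eq:beta} sum to at most $2$, and the contributions of $1/n$ in the second row sum to at most $1$. What remains of the first two rows equals $\ell P_a^{-1/\ell}$ for literal $a$. This is $\ell$ for a true literal. For a false literal it is
\[
\ell e^{-2\lambda/\ell}\leq\ell-2\lambda+2\lambda^2/\ell\leq\ell-2\lambda+1.
\]
Including $\tau_0=1$, we get $\Phi\leq2N(\ell-\lambda)+N+4G+4\leq B$. Hence
\begin{align}
J^*\leq nB\,\Omega^4.\label{eq:yes}
\end{align}

\paragraph{Recovering an assignment.}
Put $\eta=1/(40N)$. Since $\eta\Lambda\geq3G^4/40$, for large $G$ we have $2B\leq\Omega^\eta$ and $7G\leq\eta\lambda$. Suppose that some feasible point has $J\leq\Omega^{4+\eta}$. Then every concentration is at most $\Omega^{4+\eta}$, and every gate is at most $B$. Define
\[
p_a=\max(0,\log_\Omega P_a),\qquad y_a=\max(0,\log_\Omega Y_a).
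\]
By the arithmetic-geometric mean inequality, the first two rows contribute at least $\ell P_a^{-1/\ell}\geq\ell-\lambda p_a$ for literal $a$. Summing over the $2N$ literals and using $\Phi\leq B$ gives
\begin{align}
\sum_ap_a\geq2N-7G/\lambda\geq2N-\eta.\label{eq:sum}
\end{align}

The gate of $Y_a$ gives $\Omega^{2p_a}\leq2B\,\Omega^{\max(y_a,2y_a-2)}$. Therefore $y_a\geq H(p_a)-\eta$, where $H(p)=\min(2p,p+1)$. The gate of $O$ gives $y_a+y_{\bar a}\leq3+2\eta$. Thus
\[
H(p_a)+H(p_{\bar a})\leq3+4\eta.
\]
Write $p\geq p'$ for the two numbers $p_a,p_{\bar a}$. If $p\leq1$, this inequality says that $p+p'\leq3/2+2\eta$. If $p>1$, it forces $p'<1$ and says that
\begin{align}
p+2p'\leq2+4\eta.\label{eq:pair}
\end{align}
In both cases $p+p'\leq2+4\eta$. Applying this bound to the other $N-1$ variables in \eqref{eq:sum}, we find that every variable has $p+p'\geq2-4N\eta=1.9$. The first case is therefore impossible, and \eqref{eq:pair} yields
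\[
p=2(p+p')-(p+2p')\geq3.8-2.1=1.7.
\]

For each variable, declare false the literal with the larger value of $p_a$. The two gates of a clause give
\[
(1+P_a)(1+P_b)(1+P_c)\leq B^2O'\leq\Omega^{4+3\eta}.
\]
So $p_a+p_b+p_c\leq4+3\eta<5.1$, and the clause does not have three false literals. The formula is satisfiable.

An unsatisfiable formula therefore has $J^*>\Omega^{4+\eta}$. The ratio of this bound to \eqref{eq:yes} is
\[
\frac{\Omega^\eta}{nB}\geq\frac{2^{3G^4/40}}{nB}.
\]
Since $n$ and $B$ are $O(G^{11})$, the ratio exceeds $2^{n^{1/3}}$ for large $G$. An approximation within that factor would decide 3-SAT. \qed

\end{document}
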